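# Interconnection Capacity of Volume Holograms under the Exact Scalar Wave Equation

Claude

*Autonomous unpublished manuscript*

A volume $V$ read with light of wavelength $\lambda$ is generally taken to hold at most about $V/\lambda^3$ independent interconnections. This limit is examined for the scalar wave equation at a single frequency, with all orders of scattering retained. For lossless media specified with exponential precision, the limit is shown to be false. With any fixed index contrast, however small, every passive $N\times N$ interconnection matrix between fixed sets of spherical waves can be realized with exponentially small error, where $N^2$ is of order $(V/\lambda^3)^{4/3}/\log^4(V/\lambda^3)$. The limit is then proved, up to a factor $(\log Q)^7$, for media of bounded contrast that have absorption $1/Q$ or tolerate an index drift of $1/Q$. In this second result the weights have size at least $1/Q$, and $Q$ is at least the radius of the medium in units of $\lambda/2\pi$.

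## 1 Introduction

The case for optical neural computers rests on the number of weights that fit in a crystal. Abu-Mostafa and Psaltis [1, sections 2.4 and 4.3], following van Heerden [2], put this number at $V/\lambda^3$.

The reasoning is short. A crystal of radius $R$ wavelengths passes about $R^2$ waves, so there are $R^4$ pairs of waves to connect. A grating connects all the pairs whose wave vectors have a given difference, and only $R^3$ differences can be resolved. Most of the waves must therefore be left unused. Fractal sampling grids select $R^{3/2}$ of them on each side [1,3,4], and the same count guides current designs [5].

This reasoning assumes that light is scattered once. In that approximation it is a theorem: Kow, Salo and Zou [6] showed that the linearized map from the medium to its scattering matrix has on the order of $R^3$ significant singular values. An efficient device, however, may scatter light many times, and the gratings then interact. Does the count survive?

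Known constructions do not answer this question. Interferometer meshes use on the order of $N^2$ components for an $N\times N$ matrix [7]. The smaller areas found for programmable waveguides in [8] rest on coupled mode theory and simulation, and concern a limited range of $N$. Ramm [9] approximates any radiation pattern for one incident wave, with no bound on the medium.

We show that the answer depends on precision. An ideal lossless medium can fully interconnect $R^2/\log^2R$ waves, up to a constant factor, which is within logarithms of all the waves that pass through it. The medium consists of a fixed layered shell and a central cell less than a wavelength across. All the weights are stored in that cell. On the other hand, polynomially small absorption, or polynomially small tolerance, restores the limit $V/\lambda^3$ up to logarithms, however strong the multiple scattering.

Section 2 states the results. Sections 3 and 4 construct the cell and the shell, and section 5 combines them. Section 6 proves the upper bound.

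## 2 Formal results

We take the wave number to be 1. The ball $B_R$ of radius $R$ in $\mathbb R^3$ then has $V/\lambda^3=R^3/6\pi^2$. A *medium* is a bounded measurable function $\chi$, supported in $B_R$, with $\operatorname{Im}\chi\ge0$. It is *lossless* if it is real. The field obeys
$$\Delta u+(1+\chi)u=0 .$$

Let $Y_\alpha$, $\alpha=(\ell,m)$, be real orthonormal spherical harmonics, extended to homogeneous harmonic polynomials of degree $\ell$. Let $j_\ell,y_\ell$ be the spherical Bessel functions, $h_\ell=j_\ell+iy_\ell$, and $\psi_\alpha(x)=j_\ell(|x|)Y_\alpha(x/|x|)$. We write $\mathcal H$ for the square summable sequences $(a_\alpha)$, and $\mathcal H_L$ for the subspace $\ell\le L$, which has dimension $(L+1)^2$. Put
$$\Psi a=\sum_\alpha a_\alpha\psi_\alpha,\qquad (\Psi^*q)_\alpha=\int\psi_\alpha q .$$
Then $|\Psi a|\le\|a\|$ everywhere. Let $G$ be convolution with $e^{i|x|}/4\pi|x|$.

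The following facts are standard [10]. For each $a\in\mathcal H$, the equation $u=2\Psi a+G\chi u$ has a unique solution. Outside $B_R$ it equals $\sum(a_\alpha\bar h_\ell+b_\alpha h_\ell)Y_\alpha(x/|x|)$, where
$$b=S(\chi)a=a+i\Psi^*\chi u .$$
The *scattering matrix* $S(\chi)$ is symmetric, and
$$\|a\|^2-\|S(\chi)a\|^2=\int\operatorname{Im}\chi\,|u|^2 .\tag{1}$$
Thus a lossless medium has a symmetric unitary scattering matrix. The first theorem says that, up to degree of order $R/\log R$, no other constraint is visible.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for all large $L$. There are $R\le CL\log L$ and a real radial medium $\chi_0$, supported in $R/2\le|x|\le R$, with $|\chi_0|\le\varepsilon$, that has this property. For every symmetric unitary matrix $U$ on $\mathcal H_L$ there is a real $\chi_1$, supported in $B_1$, with $|\chi_1|\le\varepsilon$ and*
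$$\|S(\chi_0+\chi_1)a-Ua\|\le L^{-L}\|a\|\qquad\text{for all }a\in\mathcal H_L .$$

To obtain interconnections, let $N=\lfloor(L+1)^2/4\rfloor$. Any complex $N\times N$ matrix $W$ with $\|W\|\le1$ is a corner of a $2N\times2N$ unitary matrix $\widetilde W$. Take
$$U=\begin{pmatrix}0&\widetilde W^{\mathsf T}\\ \widetilde W&0\end{pmatrix}\oplus I .$$
The medium then realizes $W$ between $N$ fixed inputs and $N$ fixed outputs, with error $L^{-L}$ and no attenuation factor. The number of weights is
$$N^2\ \ge\ c(\varepsilon)\,\frac{(V/\lambda^3)^{4/3}}{\log^4(V/\lambda^3)} .$$

The second theorem goes in the opposite direction.

**Theorem 2.** *For every $\chi_{\max}\ge1$ there is a constant $C$ such that the following holds whenever $2\le R\le Q$. The scattering matrices of all media supported in $B_R$, with $|\chi|\le\chi_{\max}$ and $\operatorname{Im}\chi\ge1/Q$ on $B_R$, can be covered by*
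$$\exp\!\big(CR^3(\log Q)^7\big)$$
*sets of diameter at most $1/Q$ in operator norm.*

Fix any $D$ pairs of unit vectors $a_i,b_i\in\mathcal H$. We say that $\chi$ *realizes* a pattern $\sigma\in\{\pm1\}^D$ if $\sigma_i\operatorname{Re}(b_i^{\mathsf T}S(\chi)a_i)\ge1/Q$ for all $i$.

**Corollary 3.** *Let $2\le R\le Q$. Suppose that every pattern is realized by a medium $\chi$ supported in $B_R$, with $|\chi|\le\chi_{\max}$, such that either*

*(a) $\operatorname{Im}\chi\ge1/Q$ on $B_R$, or*

*(b) $\chi+s1_{B_R}$ realizes the same pattern for all real $|s|\le1/Q$.*

*Then $D\le CR^3(\log Q)^7$, where $C$ depends only on $\chi_{\max}$.*

The idea behind Theorem 1 can be described informally. A very fine grating radiates nothing in first order. In second order, it converts a wave to an evanescent one and back. The strength of this process depends on the mean of the incoming and outgoing wave vectors, as well as on their difference. It therefore separates the pairs that a single grating confuses. The effect is exponentially weak, but a Bragg mirror amplifies exponentially in its thickness. The remaining difficulty is to make one cavity resonate on all the waves at the same frequency.

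In sections 3–5, $L$ tends to infinity. A quantity is *moderate* if it is $O(L^{CL})$ for some constant $C$, and *negligible* if it is $O(L^{-CL})$ for every $C$. Constants may depend on fixed parameters, but never on the target matrix.

## 3 Double scattering in a single cell

We begin with an approximation device. Let $\mathbb D=\{v\in\mathbb C^3:\max|v_i|\le\sqrt L\}$.

**Proposition 4.** *Fix $C_0,K>0$. There is an integer $n=O(L)$ such that the grid $\mathcal Z=L^{-2}\{0,\dots,n-1\}^3$ has the following property. If $\varphi$ is holomorphic near $\mathbb D$, bounded by $L^{C_0L}$ on $\mathbb D$, and real for purely imaginary $v$, then there are moderate real numbers $c_z$ with*
$$\Big|\varphi(v)-\sum_{z\in\mathcal Z}c_ze^{iz\cdot v}\Big|\le L^{-KL}\qquad(v\in\mathbb R^3,\ |v|\le2).$$

*Proof:* Substitute $\zeta_i=e^{iv_i/L^2}-1$. As a function of $\zeta$, $\varphi$ is holomorphic and bounded by $L^{C_0L}$ for $|\zeta_i|\le r=L^{-3/2}/2$. Its Taylor coefficients are real.

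For real $|v|\le2$ we have $|\zeta_i|\le4r/\sqrt L$. Keeping the terms of degree less than $n$ in each variable leaves an error $O(L^{C_0L}(4/\sqrt L)^n)$, which is small enough for some $n=O(L)$. The retained coefficients are at most $L^{C_0L}r^{-3n}$. Expanding the powers of $\zeta_i$ gives the $c_z$. ∎

Note that $\mathcal Z\subset B_{1/2}$ for large $L$. Matrices on $\mathcal H_L$ will be extended by zero to $\mathcal H$.

**Proposition 5.** *Fix $K>0$. For large $L$ and every real symmetric $A$ on $\mathcal H_L$ with $\|A\|\le1$, there are real functions $f,f_1$, supported in $B_1$ and with moderate sup norms, such that $\|\Psi^*f\Psi\|$ is negligible and*
$$\|\Psi^*(fGf+f_1)\Psi-A\|\le L^{-KL}.$$
*All constants depend only on $K$.*

*Proof:* **Plane waves.** For unit vectors $\theta,\theta'$, define the *kernel* of an operator $T$ to be $\int e^{i\theta\cdot x}\,T(e^{i\theta'\cdot x})\,dx$. For a matrix $A$, put
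$$\widehat A(\theta,\theta')=16\pi^2\sum_{\alpha,\alpha'}A_{\alpha\alpha'}Y_\alpha(i\theta)Y_{\alpha'}(i\theta').$$
Since $e^{i\theta\cdot x}=4\pi\sum\psi_\alpha(x)Y_\alpha(i\theta)$, the kernel of $T$ is $\widehat{\Psi^*T\Psi}$. Parseval's identity gives $\|A\|\le\sup|\widehat A|$ for any matrix. It therefore suffices to estimate kernels uniformly.

Set $v=\theta+\theta'$ and $k=(\theta'-\theta)/2$, so that $|k|^2=1-v\cdot v/4$. Because $A$ is real and symmetric, $\widehat A$ is a real polynomial in $(iv,k)$, even in $k$, of degree at most $2L$. Expand it in harmonic polynomials of $k$ times powers of $|k|^2$, and eliminate $|k|^2$. This gives
$$\widehat A=\sum_\gamma p_\gamma(v)Y_\gamma(k),\tag{2}$$
where $Y_\gamma$ has even degree $j\le2L$ and $p_\gamma$ is a real polynomial in $iv$ of degree at most $2L$. The coefficients are moderate. Indeed, for homogeneous polynomials of degree $d$ in three variables, the largest coefficient and the $L^2$ norm on the sphere agree within a factor $C^{d+1}$.

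**A pair of fine gratings.** We use Ewald's splitting [11], which follows from $-(\Delta+1)G=I$:
$$G=G_\tau+Ge^{\tau(\Delta+1)},\qquad G_\tau=\int_0^\tau e^{t(\Delta+1)}dt .\tag{3}$$
For now we work with $G_1$. Put $\Xi=L^{12}$ and, for unit vectors $\omega$,
$$g(x)=(L^2/\pi)^{3/4}e^{-L^2|x|^2/2},\qquad g_{z,\omega}(x)=g(x-z)e^{i\Xi\omega\cdot x}.$$
The symbol of $G_1$ is at most 2. By Plancherel's theorem, the kernel of $g_{z',\omega'}G_1g_{z,\omega}$ is at most
$$2\exp\!\big(-|\Xi(\omega+\omega')+v|^2/4L^2\big)\tag{4}$$
in modulus. This is negligible when $|\omega+\omega'|\ge L^{-9}$.

When $z'=z$ and $\omega'=-\omega$, we integrate in the variables $(x+y)/2$ and $y-x$. The integrals are Gaussian, and the kernel is exactly
$$e^{iz\cdot v-v\cdot v/4L^2}\,m(\Xi\omega+k),\tag{5}$$
where, with $\eta=t/(1+L^2t)$,
$$m(p)=\int_0^1e^t(\eta/t)^{3/2}e^{-\eta|p|^2}dt=\int e^{-\eta|p|^2}d\mu(\eta).$$
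The measure $\mu$ has mass at most 2. It lives on $[0,(1+L^2)^{-1}]$ and has density at least 1 there.

**Averaging over directions.** For $Y_\gamma$ of degree $j$, the plane wave expansion gives
$$\int_{S^2}e^{\omega\cdot p}Y_\gamma(\omega)\,d\omega=4\pi Y_\gamma(p)\sum_{n\ge0}\frac{|p|^{2n}}{2^nn!\,(2j+2n+1)!!}.$$
Hence, for even $j$,
$$\int_{S^2}Y_\gamma(\omega)\,m(\Xi\omega+k)\,d\omega=\Phi_j(|k|^2)\,Y_\gamma(k),\tag{6}$$
where
$$\Phi_j(s)=\frac{4\pi(2\Xi)^j}{(2j+1)!!}\int\eta^je^{-\eta\Xi^2}\Big[e^{-\eta s}\sum_{n\ge0}\frac{(2j+1)!!\,(2\eta^2\Xi^2s)^n}{n!\,(2j+2n+1)!!}\Big]d\mu(\eta).$$

We claim that $\Phi_j(s)$ and $1/\Phi_j(s)$ are moderate for $j\le2L$ and complex $|s|\le L$. The bracket differs from 1 by at most $\exp(L\eta+L\eta^2\Xi^2)-1$. For $\eta\le L^2/\Xi^2$ this is $o(1)$. For the remaining $\eta$ it is at most $e^{\eta\Xi^2/2}$, so these $\eta$ change the integral by at most $2e^{-L^2/2}$. On the other hand,
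$$\int\eta^je^{-\eta\Xi^2}d\mu\ge\frac{\Xi^{-2j-2}}{e(j+1)} .$$
Thus $\Phi_j(s)=(1+o(1))\Phi_j(0)$ uniformly, and the claim follows.

We can therefore apply Proposition 4 to the functions
$$\varphi_\gamma(v)=\frac{p_\gamma(v)\,e^{v\cdot v/4L^2}}{\Phi_j(1-v\cdot v/4)},$$
with a common grid $\mathcal Z$ and accuracy $L^{-K'L}$, where $K'$ is a sufficiently large constant. Call the coefficients $c_{z\gamma}$. Choose a moderate number $\Lambda$ such that all the even functions
$$P_z(\omega)=\Lambda+\sum_\gamma c_{z\gamma}Y_\gamma(\omega)$$
are positive on the sphere. By (2) and (6),
$$\sum_ze^{iz\cdot v-v\cdot v/4L^2}\!\int_{S^2}\! P_z(\omega)\,m(\Xi\omega+k)\,d\omega=\widehat A+e^{-v\cdot v/4L^2}\varphi_*(v)+o(L^{-KL}),\tag{7}$$
where $\varphi_*(v)=\Lambda\,\Phi_0(1-v\cdot v/4)\sum_ze^{iz\cdot v}$.

The unwanted term depends only on $v$, so single scattering can remove it. Apply Proposition 4 to $\varphi_*$, with a new grid and coefficients $c'_z$, and put
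$$f_1(x)=-\sum_zc'_z\,g(x-z)^2 .$$
Its kernel is $-e^{-v\cdot v/4L^2}\varphi_*(v)+o(L^{-KL})$.

**Choosing the gratings.** Take the quadrature rule on the sphere with $L^2$ Gauss–Legendre latitudes and $2L^2$ equally spaced longitudes. It has positive weights $w_\omega$, is invariant under $\omega\mapsto-\omega$, and is exact in degrees below $2L^2$. Its nodes are at least $cL^{-4}$ apart, by the spacing of the Legendre zeros [12, section 6.21].

For each $z\in\mathcal Z$, let $\Omega_z$ be an independent random rotation of the nodes. There are $O(L^7)$ nodes in all. The probability that some two of them are within $L^{-9}$ is $O(L^{14}L^{-18})$, so we may fix rotations for which this does not happen. Define
$$f=\sum_{z\in\mathcal Z}\sum_{\omega\in\Omega_z}\sqrt{w_\omega P_z(\omega)}\;g_{z,\omega}.$$
This function is real and moderate.

By (4) and (5), the kernel of $fG_1f$ is, up to a negligible error, the left side of (7) with each integral replaced by its quadrature sum. The quadrature error is also negligible. To see this, expand $e^{-\eta|\Xi\omega+k|^2}$ in powers of $\omega\cdot k$. The terms of degree at most $L^2$, multiplied by $P_z$, are integrated exactly. The others sum to at most
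$$e^{-\eta\Xi^2}\sum_{n>L^2}\frac{(2\eta\Xi)^n}{n!}\le(2/\Xi)^{L^2}.$$
So $fG_1f+f_1$ has kernel $\widehat A+o(L^{-KL})$.

**The remaining errors.** The kernel of $f$ is $\int fe^{iv\cdot x}dx$. It is negligible, because the spectrum of each $g_{z,\omega}$ is a Gaussian of width $L$ centered at distance $\Xi$ from the origin.

Similarly, $|e^{\Delta}(g_{z,\omega}e^{i\theta'\cdot x})|$ is a Gaussian of bounded width and of height $O(e^{-(\Xi-1)^2/(2L^2+1)})$. Since $G$ maps $L^1\cap L^\infty$ boundedly to $L^\infty$, (3) lets us replace $G_1$ by $G$ with negligible error.

Finally, all centers lie in $B_{1/2}$. The parts of $f$ and $f_1$ outside $B_1$ are therefore negligible in $L^1\cap L^\infty$, and we discard them. ∎

## 4 A cavity that resonates on all the waves

Let $\chi_0$ be real, radial and supported in $r_0\le|x|\le R$, where $r_0=R/2$. The radial solutions that equal $j_\ell$ and $y_\ell$ for $r<r_0$ continue to $r>R$ as $\operatorname{Re}(F_\ell\bar h_\ell)$ and $\operatorname{Re}(\widetilde F_\ell\bar h_\ell)$. This defines the complex numbers $F_\ell,\widetilde F_\ell$.

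Conservation of the Wronskian gives $\operatorname{Im}(\bar F_\ell\widetilde F_\ell)=1$. Put $\rho_\ell=-1-i\widetilde F_\ell/F_\ell$. Then
$$|F_\ell|^{-2}=1+\operatorname{Re}\rho_\ell,\qquad|F_\ell|^{-1}\le|\widetilde F_\ell|,\qquad|\rho_\ell|\le1+|\widetilde F_\ell|^2 .\tag{8}$$
We regard $F$ and $\rho$ as diagonal matrices.

The solution $h_\ell+\rho_\ell j_\ell$ continues to the outgoing wave $h_\ell/F_\ell$. It follows, one harmonic at a time, that a source $q$ supported in $B_{r_0}$ produces
$$\text{the field }\ Gq+i\Psi\rho\Psi^*q\ \text{ in }B_{r_0},\quad\text{and outgoing amplitudes }\ iF^{-1}\Psi^*q .\tag{9}$$
Likewise, incoming amplitudes $a$ produce the field $2\Psi F^{-1}a$ in $B_{r_0}$ and outgoing amplitudes $\bar FF^{-1}a$. Resonance thus means that $F_\ell$ is small.

Degenerate cavities [13] and phase-shifted Bragg gratings [14] are familiar devices. Here the degeneracy must hold to exponential accuracy, which we arrange by giving each degree its own phase shift.

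**Proposition 6.** *For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon)>0$ with the following property. Fix $\kappa\ge1$ and put $H=L^{cL}$, $\Gamma=L^{\kappa L}$, $L_1=L\sqrt{\log L}$. For large $L$ there is a medium $\chi_0$ as above, with $|\chi_0|\le\varepsilon$ and $R=O(L\log L)$, such that*

*(a) $|F_\ell|\le H/\Gamma$ for $\ell\le L$;*

*(b) $|\widetilde F_\ell|\le H\Gamma$ for $\ell\le L_1$;*

*(c) $\sup_{\ell>L_1}(1+|\rho_\ell|)\,\|\psi_\alpha\|^2_{L^2(B_1)}$ is negligible.*

It is essential that $c$ does not depend on $\kappa$.

*Proof:* **Reduction to layers.** Put $r=r_0e^{t/r_0}$. For $0\le t\le T$ let $1+\chi_0=(r_0/r)^2p(t)$, and let $\chi_0=0$ elsewhere. The function $p$ will take the values $1$ and $\nu^2$, where $\nu=1+\varepsilon/3$. If $T\le\varepsilon r_0/2$, then $|\chi_0|\le\varepsilon$ and the support lies in $B_R$. The substitution $ru(r)=(r/r_0)^{1/2}w(t)$ turns the radial equation into
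$$w''+(p(t)-e)w=0,\qquad e=e_\ell=(\ell+\tfrac12)^2/r_0^2 .$$
Write $(w,w')$ as a positive multiple of $(\sin\vartheta,\cos\vartheta)$, with $\vartheta$ real and continuous. Then
$$\vartheta'=\cos^2\vartheta+(p-e)\sin^2\vartheta .\tag{10}$$

A *period* is a layer with $p=1$ of length $\pi/2$, followed by a layer with $p=\nu^2$ of length $\pi/2\nu$. At $e=0$ its transfer matrix is $\operatorname{diag}(-1/\nu,-\nu)$. For small $e$ the eigenvalues are $-\beta(e)^{\pm1}$, with $\beta(e)=\nu+O(e)$. The growing and decaying eigenvectors have angles
$$\vartheta_+(e)=O(e),\qquad\vartheta_-(e)=\pi/2+O(e),$$
which depend smoothly on $e$.

Let $\Pi_e$ be the map of angles across a period, with $\pi$ subtracted. We make this subtraction for every period. The map fixes $\vartheta_\pm(e)+\pi\mathbb Z$, with derivative $\beta(e)^{\mp2}$ there. By (10), $\partial_e\Pi_e<0$. Differentiating the fixed point equations gives $\vartheta_+'(e)<0<\vartheta_-'(e)$.

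Put $\delta=L^{-4}$. A *block* consists of $\lceil C_1\log L\rceil$ periods. Each period multiplies the ratio of the decaying to the growing component by $\beta^{-2}$. We can therefore choose $C_1=C_1(\varepsilon)$ so that, for all small $e$:

> (∗) A block takes any angle at distance at least $\delta/4$ from $\vartheta_-+\pi\mathbb Z$ to within $\delta/8$ of the point of $\vartheta_++\pi\mathbb Z$ in the same component of $\mathbb R\setminus(\vartheta_-+\pi\mathbb Z)$.

A *spacer* is a layer with $p=1$ and length at most 2. The shell begins with a *tuning section*: spacers of lengths $s_*,s_0,s_1,\dots,s_L$, each followed by a block. It ends with a *mirror* of $n=\lceil\log\Gamma/\log\nu\rceil$ periods.

The tuning section has length $O(L\log L)$, with a constant independent of $\kappa$. Fix $r_0=C_2L\log L$, where $C_2=C_2(\varepsilon,\kappa)\ge1$ is so large that $T\le\varepsilon r_0/2$ for all choices of the spacers. Then $e_\ell\to0$ uniformly for $\ell\le L_1$.

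**Tuning.** We choose the spacers so that, for every $\ell\le L$, the solution starting as $j_\ell$ enters the mirror exactly along the decaying eigenvector.

Suppose a spacer of length $s$ takes $\vartheta_+(e)$ to $\vartheta_-(e)+\gamma(s,e)$. Then $\gamma(s,0)=s-\pi/2$, and $\partial_e\gamma<0$ by (10) and the signs of $\vartheta_\pm'$. Near $(\pi/2,0)$, the zero set of $\gamma$ is therefore a smooth curve $s=\sigma(e)$ with $\sigma'(0)>0$. In this neighborhood $\gamma$ has the sign of $s-\sigma(e)$, and
$$\tfrac12|s-\sigma(e)|\le|\gamma(s,e)|\le1 .$$
For small $e$, a spacer acts on angles with Lipschitz constant at most 2.

Since $e_{\ell+1}-e_\ell\ge2/r_0^2$, the numbers $\sigma(e_0)<\dots<\sigma(e_L)$ are more than $2\delta$ apart. We let $(s_0,\dots,s_L)$ range over the box $|s_j-\sigma(e_j)|\le\delta$.

In the first spacer every angle advances at speed between $1/2$ and $1$. For each $\ell$, the set of $s_*\in[0,1]$ that leave the angle within $\delta/4$ of $\vartheta_-+\pi\mathbb Z$ has measure $O(\delta)$. Fix $s_*$ outside these $L+1$ sets. By (∗), after the first block each angle is within $\delta/8$ of a point of $\vartheta_++\pi\mathbb Z$.

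Now fix $\ell$, and suppose that its angle enters spacer $j$ within $\delta/8$ of $\vartheta_++k\pi$. If $|s_j-\sigma(e_\ell)|\ge\delta$, it leaves at distance at least $\delta/2-\delta/4$ from $\vartheta_-+\pi\mathbb Z$. By (∗), after the next block it is within $\delta/8$ of
$$\vartheta_++k\pi\ \text{ if }s_j<\sigma(e_\ell),\qquad\vartheta_++(k+1)\pi\ \text{ if }s_j>\sigma(e_\ell).$$
For $j\ne\ell$ this applies throughout the box, and the case is decided by whether $j<\ell$ or $j>\ell$. For $j=\ell$ it applies on the two faces $s_\ell=\sigma(e_\ell)\pm\delta$.

Hence there is an integer $k_\ell$ such that the angle at the end of the tuning section is below $\vartheta_-(e_\ell)+k_\ell\pi$ on the whole lower face, and above it on the whole upper face. The Poincaré–Miranda theorem [15] says that continuous functions on a box, one for each coordinate and each having opposite signs on its own pair of faces, have a common zero. This gives the required spacers.

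**Proof of (a) and (b).** The finite series for $h_\ell$ [16, section 10.49] gives $|rh_\ell(r)|\le\exp(\ell(\ell+1)/2r)$. Also $(rh_\ell)'=(\ell+1)h_\ell-rh_{\ell+1}$. So for $r_0\le r\le R$ and $\ell\le2R$, the matrix of Cauchy data of $rj_\ell$ and $ry_\ell$ has norm
$$O\big(\exp((\ell+2)^2/R)\big).\tag{11}$$
Its determinant is 1, so its inverse obeys the same bound. For $\ell\le L_1$ the bound is $e^{O(L)}$.

The transfer matrix of the tuning section has norm at most exponential in its length, that is, $L^{O(L)}$. For $\ell\le L_1$ we have $ne_\ell\le r_0e_\ell=O(L)$, so $\beta(e_\ell)^n=\Gamma e^{O(L)}$. None of these constants depends on $\kappa$.

The mirror multiplies the norm of any vector by $O(\beta^n)$, and that of the decaying eigenvector by $\beta^{-n}$. Multiplying the estimates proves (a) and (b).

**Proof of (c).** Since $|j_\ell(r)|\le r^\ell/(2\ell+1)!!$, we have $\|\psi_\alpha\|_{L^2(B_1)}\le1/\ell!$. This is negligible for $\ell>L_1$. If $\ell\le2R$, then $e_\ell$ is bounded, and (11) shows that $|\widetilde F_\ell|\le e^{O(R)}$. By (8), $\rho_\ell$ is moderate, which settles this range.

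Let $\ell>2R$, and take the source $q=\psi_\alpha1_{B_{r_0}}$. Let $u$ be its outgoing field in either medium $\chi=0$ or $\chi=\chi_0$. Since $|h_\ell|$ is decreasing, Green's identity gives
$$\|q\|\,\|u\|\ \ge\int_{B_R}|\nabla u|^2-(1+\chi)|u|^2\ \ge\Big(\frac{\ell(\ell+1)}{R^2}-2\Big)\|u\|^2\ \ge\ 2\|u\|^2,$$
with norms in $L^2(B_R)$. Subtracting the two fields and using (9), we find $|\rho_\ell|\,\|\psi_\alpha\|^2_{L^2(B_{r_0})}\le1$.

For $0<r\le r_0$ we have $0<j_{\ell+1}<j_\ell$, so $rj_\ell'/j_\ell=\ell-rj_{\ell+1}/j_\ell\ge\ell/2$. Thus $j_\ell(r_0r)\ge r_0^{\ell/2}j_\ell(r)$ for $r\le1$. It follows that $|\rho_\ell|\,\|\psi_\alpha\|^2_{L^2(B_1)}\le r_0^{-\ell}$, which is negligible. ∎

## 5 Programming the cavity

*Proof of Theorem 1:* Take $c$ from Proposition 6, and put $K=10c+10$. Next choose $\kappa$ large in terms of $c$ and $K$, and take the cavity $\chi_0$ of Proposition 6.

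**The combined scattering matrix.** For a small $\chi_1$ supported in $B_1$, let
$$M=\Psi^*\chi_1(I-G\chi_1)^{-1}\Psi ,$$
with the inverse taken on $L^2(B_1)$. Define a diagonal matrix $J$ by $J_\ell=|F_\ell|^{-1}$ for $\ell\le L$, and $J_\ell=(1+|\rho_\ell|)^{1/2}$ for $\ell>L$. Put
$$\Theta=(JF)^{-1},\qquad\rho'=\rho J^{-2},\qquad M'=JMJ .$$

By (8), $\|\Theta\|\le1$ and $J_\ell\le2H\Gamma$ for $\ell\le L_1$. The columns of $\Psi J$ are orthogonal in $L^2(B_1)$. By Proposition 6(c), this operator is bounded, and its part with $\ell>L_1$ has negligible norm.

On $\mathcal H_L$, the matrix $\Theta$ is unitary, $\Theta^2=\bar FF^{-1}$, and
$$\rho'=1+id-|F|^2,\qquad d_\ell=-\operatorname{Re}(\bar F_\ell\widetilde F_\ell),\qquad\|d\|\le H^2 .$$
For $\ell>L$ we have $|\rho'_\ell|\le1$. Hence $\|\rho'\|\le3H^2$.

Let $u$ be the field in the medium $\chi_0+\chi_1$ with incoming amplitudes $a$. Put $q=\chi_1u$ and $y=J\Psi^*q$. By (9), in $B_1$ we have
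$$u=\Psi J(2\Theta a+i\rho'y)+Gq .$$
Therefore $y=M'(2\Theta a+i\rho'y)$. The outgoing amplitudes are $\bar FF^{-1}a+i\Theta y$. Whenever the inverse exists, this gives
$$S(\chi_0+\chi_1)=\bar FF^{-1}+2i\,\Theta M'(I-i\rho'M')^{-1}\Theta .\tag{12}$$

**The target.** The matrix $\Theta^{-1}U\Theta^{-1}$ on $\mathcal H_L$ is symmetric and unitary. Its real and imaginary parts commute, so it has a real orthonormal eigenbasis. Moving its eigenvalues slightly away from 1, we find a real symmetric $X$ with
$$\|\Theta(X+i)(X-i)^{-1}\Theta-U\|=O(L^{-2L}).\tag{13}$$
Adding a scalar in $[0,L^{-2L}]$ to $X$ preserves (13). Since $X-d$ has only $(L+1)^2$ eigenvalues, we can choose this scalar so that $Z=(X-d)^{-1}$ exists and $\|Z\|\le L^{3L}$. Put
$$t=H^2L^{3L}\Gamma^{-2},\qquad A=t^{-1}|F|\,Z\,|F| .$$
Then $A$ is real and symmetric, and $\|A\|\le1$.

Take $f,f_1$ from Proposition 5, and set
$$\chi_1=\sqrt t\,f+t\,f_1 .$$
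The bounds on $f$ and $f_1$ do not depend on $\kappa$. So, for $\kappa$ large, $\|\chi_1\|_\infty\to0$. The Born series then gives
$$\|t^{-1}M-A\|\le L^{-KL}+t^{-1/2}\|\Psi^*f\Psi\|+t^{1/2}L^{C(K)L}\le2L^{-KL}.$$
Here the middle term is negligible because $t^{-1}$ is moderate, and the last term is small by the choice of $\kappa$.

We have $tJAJ=Z$. Separating the degrees up to $L_1$ from the rest, we obtain
$$\|M'-Z\|\le(2H\Gamma)^2\cdot2tL^{-KL}+\text{negligible}=O(H^{-6}L^{-7L}).\tag{14}$$

**The error.** Let $\rho''$ equal $1+id$ on $\mathcal H_L$ and $\rho'$ on its complement. On $\mathcal H_L$,
$$I-i\rho''Z=(X-i)Z ,$$
and on the complement $I-i\rho''Z$ is the identity. Its inverse on $\mathcal H_L$ is $(X-d)(X-i)^{-1}$. So $\|(I-i\rho''Z)^{-1}\|\le2H^2$, and
$$Z(I-i\rho''Z)^{-1}=(X-i)^{-1}\oplus0 .$$

By (14), for $\kappa$ large,
$$\|\rho'M'-\rho''Z\|\le3H^2\|M'-Z\|+t=O(H^{-4}L^{-7L}).$$
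Hence $I-i\rho'M'$ is invertible, and its inverse differs from $(I-i\rho''Z)^{-1}$ by $O(L^{-7L})$. It follows that
$$M'(I-i\rho'M')^{-1}=\big((X-i)^{-1}\oplus0\big)+O(L^{-4L}).$$
Substitute this in (12). Since $1+2i(X-i)^{-1}=(X+i)(X-i)^{-1}$, equation (13) gives
$$\|S(\chi_0+\chi_1)a-Ua\|=O(L^{-2L})\|a\|\qquad(a\in\mathcal H_L).\qquad∎$$

## 6 Absorption and tolerance

Counting the possible responses of a medium is a method due to Mandache [17], who used it for inverse boundary problems. To obtain a count proportional to volume, we sum the short-range multiple scattering exactly. What remains is a nearly local operator acting on analytic fields.

*Proof of Theorem 2:* Constants in this proof depend only on $\chi_{\max}$. The operator $G_\tau$ in (3) is convolution with a positive function. Fix $\tau>0$ so small that
$$\int G_\tau(x)e^{|x|}dx\le\frac1{2\chi_{\max}} .$$
Then $T_\chi=\sum_{n\ge0}\chi(G_\tau\chi)^n$ converges to an operator on $L^2(B_R)$ that equals its transpose. Conjugating each term by $e^{\operatorname{dist}(\cdot,E')}$, as in the argument of Combes and Thomas [18], gives
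$$\|1_ET_\chi1_{E'}\|\le2\chi_{\max}\,e^{-\operatorname{dist}(E,E')}.\tag{15}$$

Let $u$ be the field for a unit vector $a$. By (1), $\|u\|_{L^2(B_R)}\le\sqrt Q$. The equation $u=2\Psi a+G\chi u$ then gives $|u|\le2+C\sqrt{RQ}\le C'Q$ on all of $\mathbb R^3$. Hence $w=e^{\tau(\Delta+1)}u$ extends to an entire function with
$$|w(x+iy)|\le CQ\,e^{|y|^2/4\tau}.\tag{16}$$
By (3), $w=2\Psi a+(G-G_\tau)\chi u$. Thus $u=w+G_\tau\chi u$, and $\chi u=T_\chi w$.

Let primes refer to a second medium and a second unit vector. The symmetry of $S(\chi')$ and of $G-G_\tau$ gives
$$a'^{\mathsf T}\big(S(\chi)-S(\chi')\big)a=i\!\int\!\big((\Psi a')\chi u-(\Psi a)\chi'u'\big)=\frac i2\int w'\,(T_\chi-T_{\chi'})\,w .\tag{17}$$

Divide space into cubes of side $\sqrt{\log Q}$, and keep those that meet $B_R$. Let $C_0$ be a large constant. Call two cubes *close* if their distance is at most $C_0\log Q$. There are $O(R^3)$ close pairs.

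On each cube, fix an orthonormal basis of the polynomials of degree at most $C_0\log Q$ in each variable. For each close pair, record the matrix of $T_\chi$ between the two bases, rounding the entries to precision $Q^{-C_0}$. There are $O(R^3\log^6Q)$ bounded entries, so there are at most $\exp(O(R^3\log^7Q))$ possible records.

Suppose that $\chi$ and $\chi'$ have the same record. Split (17) over pairs of cubes. There are three sources of error.

- By (15), each pair that is not close contributes at most $Q^{O(1)-C_0}$.
- By (16), $w$ and $w'$ are at most $Q^{O(1)}$ on the complex polydisc of radius $\sqrt{\log Q}$ about the center of a cube. On the cube they therefore differ from their Taylor polynomials by at most $Q^{O(1)}2^{-C_0\log Q}$.
- On these polynomials, each close pair contributes at most $(C_0\log Q+1)^3Q^{O(1)-C_0}$.

The exponents $O(1)$ do not depend on $C_0$, and the number of pairs is $Q^{O(1)}$ because $R\le Q$. For $C_0$ large, the total is at most $1/Q$. Hence $\|S(\chi)-S(\chi')\|\le1/Q$. ∎

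*Proof of Corollary 3:* Suppose $\chi$ realizes $\sigma$ and satisfies (b). The function
$$s\mapsto\sigma_i\operatorname{Re}\big(b_i^{\mathsf T}S(\chi+s1_{B_R})a_i\big)$$
is harmonic in the upper half plane and continuous up to the real axis. By (1), it is bounded by 1 in modulus.

The Poisson measure of the point $s=iQ^{-3}$ gives mass at most $Q^{-2}$ to the real set $|s|>1/Q$. The value at that point is therefore at least
$$(1-Q^{-2})Q^{-1}-Q^{-2}\ge Q^{-3}.$$

Thus, in either case, every pattern is realized by a medium satisfying (a), with $Q^3$ in place of $Q$ and $\chi_{\max}+1$ in place of $\chi_{\max}$. The $2^D$ resulting scattering matrices are at least $2Q^{-3}$ apart. They lie in different sets of the cover given by Theorem 2, which proves the bound. ∎

## 7 Conclusion

The scalar wave equation alone does not limit a volume to $V/\lambda^3$ interconnections. A lossless medium of arbitrarily small fixed contrast can supply $(V/\lambda^3)^{4/3}$ of them, up to logarithms, at full efficiency.

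The construction is not a practical device. It uses the full solid angle, structure far below the wavelength, and exponential precision. Corollary 3 shows that extreme precision cannot be avoided. For bounded contrast, any scheme with $R^{3+\delta}$ independent weights needs $\log Q\ge cR^{\delta/7}$. The estimate used in [1] is therefore a valid upper bound, up to logarithms, for every medium of bounded contrast with polynomial tolerances and weights of at least inverse polynomial size.

We have not determined the exact capacity at intermediate values of $Q$, and we do not claim that the exponents $4/3$ and $7$ are optimal. Maxwell's equations, and the recording of these media by optical exposure, are not treated here.
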